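# Stochastic three-term conjugate gradient under the Polyak–Łojasiewicz condition: the exact minimax constant and the optimal second-order term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonconvex stochastic optimization with $L$-Lipschitz sample gradients, gradient variance at most $\sigma^2$, and the Polyak–Łojasiewicz (PL) condition with constant $\eta$. Put $\kappa=L/\eta$ and $N=\sigma^2/(2\eta\epsilon)$. The bound that Liu, Yuan and Tang state for their tensor stochastic three-term conjugate gradient (TSTCG) method amounts to $O(\kappa N\log(\Delta/\epsilon))$ iterations for reducing an initial gap $\Delta$ to $\epsilon$. We give a recursive version of the method that needs only
$$N+O\big(\kappa\sqrt N+\kappa\log_+(2\eta\Delta/\sigma^2)\big)$$
gradient evaluations. We also prove that, for $\kappa\ge2$, $\Delta\ge\sigma^2/\eta$ and $N$ above an absolute constant, every randomized algorithm needs $N+\Omega(\kappa\sqrt N)$ evaluations, even if it may reuse samples freely. Unless the initial gap is exponentially large, the minimax complexity is therefore $N+\Theta(\kappa\sqrt N)$. The leading constant is exactly one, and the second term is tight uniformly in the condition number.

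**Keywords:** nonconvex optimization; three-term conjugate gradient; Polyak–Łojasiewicz condition; variance reduction; minimax complexity

## 1. Introduction

Training a machine learning model from a stream of data is a stochastic optimization problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f(x,\xi)],\tag{1.1}$$
in which the law of $\xi$ is accessible only through samples. Empirical risk minimization is the case of a uniform law on a finite dataset. The usual measure of cost is the number of sample gradients evaluated before $\mathbb E[f(x)-f^*]\le\epsilon$, where $f^*=\inf f$.

We consider (1.1) under three standard assumptions, stated in Section 3: the sample gradients are $L$-Lipschitz, $f$ satisfies the PL condition with constant $\eta$, and the gradient variance is at most $\sigma^2$. Throughout, $\Delta$ bounds the initial gap, and
$$\kappa=\frac L\eta,\qquad N=\frac{\sigma^2}{2\eta\epsilon}.$$

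Stochastic gradient descent (SGD) solves this problem with about $\kappa N$ evaluations [1]. Ou and Wang [2] proved that this order is optimal, up to logarithms, if only the mean function is assumed smooth. Smoothness of the samples permits recursive gradient estimators such as SARAH [3], STORM [4] and hybrid SGD [5]. With estimators of this kind, PAGE [6] and SSRGD [7] need $O((N+\kappa\sqrt N)\log(\Delta/\epsilon))$ evaluations. Fatkhullin et al. [8] use restarts with growing batches to obtain sharp rates in $\epsilon$ under Kurdyka–Łojasiewicz conditions. For finite sums with no variance bound, Peng, Tang and Jia [9] recently determined the PL complexity up to constant factors. These results concern the order of the complexity and leave its leading constant undetermined.

Sharp leading constants are known under strong convexity. They are attained by iterate averaging [10] and streaming SVRG [11], under additional regularity, and by ROOT-SGD [12]. ROOT-SGD is the closest precedent for our upper bound. Its risk after $n$ samples, each evaluated twice, has a unit leading constant and a higher-order term on the scale $n^{-3/2}$. It needs a variance bound only at the minimizer, but its analysis uses strong convexity. Under the PL condition alone, a persistent gradient error $e$ makes an algorithm minimize $f(x)+e^\top x$, and this function need not be bounded below.

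Conjugate gradient (CG) methods form another line of work. Stochastic versions with variance reduction and line searches appear in [13, 14]. Three-term directions [15] satisfy the descent identity $g_k^\top d_k=-\|g_k\|^2$ with no line search. Liu, Yuan and Tang [16] combined such a direction with a tensor correction and a fixed step $\alpha$ to obtain TSTCG. Their main theorem states that
$$\mathbb E[f(x_K)-f^*]\le\Big(1-\frac{\alpha\eta}2\Big)^K\Delta+\frac{4L\sigma^2C_1^4}{\eta}\,\alpha,\tag{1.2}$$
where $C_1$ is a constant of the method. This corresponds to $O(\kappa N\log(\Delta/\epsilon))$ iterations. The last recursion in their proof, $\Delta_{k+1}\le(1-\alpha\eta/2)\Delta_k+\alpha C_1^2\sigma^2$, actually gives the residual $2C_1^2\sigma^2/\eta$, which does not vanish with $\alpha$. The difficulty is that the three-term correction is correlated with the current noise. We do not use (1.2).

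Let $Q(\epsilon)$ be the minimax number of gradient evaluations under the assumptions of [16]. Our main result, Theorem 3, is that
$$N+c\,\kappa\sqrt N\ \le\ Q(\epsilon)\ \le\ N+C\kappa\sqrt N+C\kappa\log\frac{2\eta\Delta}{\sigma^2}\tag{1.3}$$
for $\kappa\ge2$, $\Delta\ge\sigma^2/\eta$ and $N\ge N_0$, where $c,C,N_0>0$ are absolute constants. The contributions are the following.

- **An algorithm with leading constant one.** A recursive TSTCG method attains the upper bound at its last iterate. Compared with [16], it removes the factor $\kappa\log(\Delta/\epsilon)$ from the leading term. Compared with [6, 7], it removes the logarithm from both stochastic terms and reduces the coefficient of $N$ to one.
- **A second-order lower bound.** When $N\gg\kappa^2$, the term $\kappa\sqrt N$ is a vanishing fraction of the total cost. We show that no algorithm avoids it, even in dimension one. To our knowledge, neither this bound nor the attainability of the constant one under the PL condition was known.
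- **Tightness for ill-conditioned problems.** When $N\ll\kappa^2$, the term $\kappa\sqrt N$ dominates. We prove its necessity by adapting the hiding technique of [9] to bounded variance.

Section 2 describes the algorithm, Section 3 proves its convergence, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. The proposed algorithmic framework

We keep the three-term correction of [16]. Fix $\gamma_1,\gamma_2,\gamma_3\in(0,1)$ and put $C_1=1+2/\gamma_1$. Given a gradient estimate $g_k$, define
$$d_k=-g_k+\lambda_kr_k,\qquad r_k=\frac{(Y_k^\top g_k)\,d_{k-1}-(d_{k-1}^\top g_k)\,Y_k}{\gamma_1\|Y_k\|\|d_{k-1}\|+\gamma_2\|Y_k\|\|g_k\|+\gamma_3\|g_{k-1}\|^2},\tag{2.1}$$
where $\lambda_k\in[0,1]$. The direction of [16] has $\lambda_k=1$. With $s_k=x_k-x_{k-1}$, the tensor-corrected difference is
$$Y_k=g_k-g_{k-1}+\frac{H_k}{\|s_k\|^2}s_k,\qquad H_k=f(x_{k-1},\xi_{k-1})-f(x_k,\xi_{k-1})+(g_{k-1}+g_k)^\top s_k.$$
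We set $r_k=0$ at the first iteration and whenever a denominator vanishes. The analysis holds for any $Y_k$ computed from the information available at iteration $k$, including the gradient-only choice $Y_k=g_k-g_{k-1}$.

The gradient estimate has the hybrid form of [4, 5, 12]:
$$g_{k+1}=(1-a_k)\big[g_k+\nabla f(x_{k+1},\xi_k)-\nabla f(x_k,\xi_k)\big]+\frac{a_k}{b_k}\sum_{\xi\in\Omega_k}\nabla f(x_{k+1},\xi).\tag{2.2}$$
The sample $\xi_k$ and the $b_k$ samples in $\Omega_k$ are fresh and independent. The last term is omitted when $a_k=b_k=0$.

The improvement comes from the schedule. Put
$$k_0=\lceil20C_1^2\kappa\rceil,\qquad A=5C_1^2\kappa^2,\qquad w_k=(k/k_0)^2.$$
Choose integers $T\ge0$ and $K\ge k_0$. It is convenient to number the iterations from $k_0-T$ to $2K-1$. The step size is $\alpha_k=\tau_k/\eta$, with parameters as in Table 1.

**Table 1.** The parameter schedule.

| Phase | Iterations | $\tau_k$ | $\lambda_k$ | $b_k$ | $a_k$ |
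|---|---|---|---|---|---|
| I | $k_0-T\le k<k_0$ | $\dfrac1{4C_1^2\kappa}$ | $1$ | $1$ | $1$ |
| II | $k_0\le k<K$ | $\dfrac5{2(k+1)}$ | $1$ | $\lceil w_{k+1}-w_k\rceil$ | $\dfrac{b_k}{w_{k+1}}$ |
| III | $k=2K-j$, $\ j=K,\dots,1$ | $\dfrac1{A+j}$ | $\dfrac{A+j}{2C_1(A+K)}$ | $0$ | $0$ |

Phase I is fixed-step TSTCG and removes the initial gap. Phase II builds an estimate worth about $w_K$ samples. Only one sample per iteration is evaluated twice, so for large $K$ almost the whole budget goes into the mini-batches. Phase III stops averaging and increases the step. It converts the accuracy of the gradient estimate into accuracy in $f$ without losing a constant factor.

**Algorithm 1** Recursive TSTCG

**Input:** $x_{\rm in}$, $L$, $\eta$, $\gamma_1,\gamma_2,\gamma_3$, $T$, $K$.
**Output:** $x_{2K}$.

1. Set $x_{k_0-T}=x_{\rm in}$ and $g_{k_0-T}=\nabla f(x_{\rm in},\xi)$ for one fresh sample $\xi$.
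2. **for** $k=k_0-T,\dots,2K-1$ **do**
3. Compute $d_k$ by (2.1) and set $x_{k+1}=x_k+\alpha_kd_k$.
4. Draw $\xi_k$ and $\Omega_k$, and compute $g_{k+1}$ by (2.2).
5. **end for**

## 3. Convergence

We work under the assumptions of [16].

**Assumption 1.** *For almost every $\xi$, $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le L\|x-y\|$ for all $x,y$.*

**Assumption 2.** *We have $f^*>-\infty$, and $\|\nabla f(x)\|^2\ge2\eta(f(x)-f^*)$ for all $x$, where $0<\eta\le L$.*

**Assumption 3.** *For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.*

By Jensen's inequality, $\nabla f$ is $L$-Lipschitz. Write $e_k=g_k-\nabla f(x_k)$ and
$$F_k=2\eta\,\mathbb E[f(x_k)-f^*],\qquad V_k=\mathbb E\|e_k\|^2,\qquad G_k=\mathbb E\|g_k\|^2.$$

**Lemma 1.** *Under Assumptions 1–3, every iteration of Algorithm 1 satisfies*
$$F_{k+1}\le(1-\tau_k)F_k-\frac{\tau_k}2G_k+\tau_k(1+4C_1^2\lambda_k^2)V_k,\tag{3.1}$$
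$$V_{k+1}\le(1-a_k)^2\Big(V_k+\frac A5\tau_k^2G_k\Big)+\frac{a_k^2\sigma^2}{b_k},\tag{3.2}$$
*where the last term is zero in Phase III.*

*Proof.* As in [16, Lemma 1], formula (2.1) gives $g_k^\top r_k=0$ and $\|r_k\|\le(2/\gamma_1)\|g_k\|$. Hence $\|d_k\|\le C_1\|g_k\|$, and
$$\lambda_k\nabla f(x_k)^\top r_k=-\lambda_ke_k^\top r_k\le\tfrac18\|g_k\|^2+2C_1^2\lambda_k^2\|e_k\|^2.$$
We also have
$$-\nabla f(x_k)^\top g_k=\tfrac12\big(\|e_k\|^2-\|g_k\|^2-\|\nabla f(x_k)\|^2\big).$$
In all three phases $C_1^2\kappa\tau_k\le1/4$, so $\frac L2\alpha_k^2\|d_k\|^2\le\frac{\alpha_k}8\|g_k\|^2$. Smoothness now yields
$$f(x_{k+1})\le f(x_k)-\frac{\alpha_k}2\|\nabla f(x_k)\|^2-\frac{\alpha_k}4\|g_k\|^2+\frac{\alpha_k}2(1+4C_1^2\lambda_k^2)\|e_k\|^2.$$
Applying Assumption 2 and taking expectations gives (3.1).

By (2.2), $e_{k+1}=(1-a_k)(e_k+\zeta)+a_k\zeta'$, where $\zeta$ is the centered gradient difference and $\zeta'$ is the centered mini-batch mean. Given the past, $\zeta$ and $\zeta'$ are independent with mean zero. Their conditional second moments are at most $L^2\alpha_k^2\|d_k\|^2\le\frac A5\tau_k^2\|g_k\|^2$ and $\sigma^2/b_k$, respectively. This proves (3.2). □

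**Theorem 1.** *Let Assumptions 1–3 hold, let $f(x_{\rm in})-f^*\le\Delta$, and put $w=w_K$. Algorithm 1 evaluates at most $w+5k_0\sqrt w+3T$ sample gradients, and*
$$\mathbb E[f(x_{2K})-f^*]\le\frac{3\Delta}{w}\exp\Big(-\frac T{4C_1^2\kappa}\Big)+\frac{\sigma^2}{2\eta w}\Big(1+85C_1^2\min\Big\{1,\frac\kappa{\sqrt w}\Big\}\Big).\tag{3.3}$$

*Proof.* Initialization costs one evaluation, and iteration $k$ costs $b_k+2$. The batch sizes of Phase II sum to at most $w-1+K$. The total is thus at most $w+5K+3T$, and $K=k_0\sqrt w$.

*Phase I.* For $k\le k_0$ we have $V_k\le\sigma^2$. Since $1+4C_1^2\le5C_1^2$, iterating (3.1) gives
$$F_{k_0}\le R+5C_1^2\sigma^2,\qquad R:=2\eta\Delta\exp\big(-T/(4C_1^2\kappa)\big).\tag{3.4}$$

*Phase II.* Put $t_k=k/(k+1)\ge20/21$. Since $w_k\ge1$, the schedule satisfies
$$1/w_{k+1}\le a_k\le1,\qquad 1-a_k\le w_k/w_{k+1}=t_k^2.\tag{3.5}$$
Consequently,
$$\frac{(1-a_k)^2}{w_k}+\frac{a_k^2}{b_k}\le\frac{1-a_k}{w_{k+1}}+\frac{a_k}{w_{k+1}}=\frac1{w_{k+1}}.$$
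Define $W_{k_0}=0$ and $W_{k+1}=(1-a_k)^2W_k+\frac A5\tau_k^2G_k$. Induction in (3.2) gives
$$V_k\le\frac{\sigma^2}{w_k}+W_k\qquad(k_0\le k\le K).\tag{3.6}$$

Let $\Phi_k=F_k+(k/A)W_k$. Because $(k+1)\tau_k^2/5=\tau_k/2$, the terms containing $G_k$ cancel, and
$$\Phi_{k+1}\le(1-\tau_k)F_k+\Big[\frac{k+1}A(1-a_k)^2+5C_1^2\tau_k\Big]W_k+\frac{5C_1^2\tau_k\sigma^2}{w_k}.$$
Bernoulli's inequality gives $1-\tau_k\le t_k^{5/2}$. By (3.5),
$$(1-a_k)^2=(1-a_k)^{7/4}(1-a_k)^{1/4}\le t_k^{7/2}\Big(1-\frac1{4w_{k+1}}\Big).$$
Moreover, $t_k^{7/2}\ge4/5$ and $k_0^2\ge80C_1^2A$, so
$$\frac{k+1}A\cdot\frac{t_k^{7/2}}{4w_{k+1}}\ge\frac{16C_1^2}{k+1}\ge5C_1^2\tau_k.$$
The bracket is therefore at most $t_k^{7/2}(k+1)/A=t_k^{5/2}k/A$. Multiplying by $(k+1)^{5/2}$ and using $\frac{25}2t_k^{-2}\le14$, we obtain
$$(k+1)^{5/2}\Phi_{k+1}\le k^{5/2}\Phi_k+\frac{14C_1^2\sigma^2k_0^2}{\sqrt{k+1}}.$$
We sum over $k_0\le k<K$, using $\sum(k+1)^{-1/2}\le2(\sqrt K-\sqrt{k_0})$ and (3.4). The result is
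$$\Phi_K\le\frac{R+28C_1^2\sigma^2}{w}.\tag{3.7}$$

*Phase III.* Put $p_j=A/(A+j)$ and $p=p_K$. Define $q_0=0$ and, with $k=2K-j$,
$$q_j=q_{j-1}+p_{j-1}\tau_k(1+4C_1^2\lambda_k^2).$$
We have $p_{j-1}\tau_k=p_{j-1}-p_j$ and $4C_1^2\lambda_k^2p_{j-1}\tau_k\le2A/(A+K)^2$. Hence
$$q_j\le q_K\le(1-p)(1+2p)\le\min\{1+p,\ 3pK/A\},\tag{3.8}$$
where we used $1-p=pK/A$.

Add $p_{j-1}$ times (3.1) to $q_{j-1}$ times (3.2). The coefficient of $G_k$ is $\tau_k(q_{j-1}p_j/5-p_{j-1}/2)$, which is negative because $q_{j-1}\le2$. Thus
$$p_{j-1}F_{k+1}+q_{j-1}V_{k+1}\le p_jF_k+q_jV_k.$$
Chaining these inequalities and using (3.6)–(3.8), we get
$$F_{2K}\le pF_K+q_KV_K\le(1+p)\frac{\sigma^2}w+3p\,\Phi_K\le\frac{(1+85C_1^2p)\sigma^2+3R}{w}.$$
Finally, $p\le\min\{1,A/K\}\le\min\{1,\kappa/\sqrt w\}$. □

**Corollary 1.** *(Complexity) Let $N\ge1$ and $N'=N+88C_1^2\min\{N,\kappa\sqrt N\}$. Choose*
$$T=\big\lceil4C_1^2\kappa\log_+(2\eta\Delta/\sigma^2)\big\rceil,\qquad K=\big\lceil k_0\sqrt{N'}\big\rceil,$$
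*where $\log_+=\max\{\log,0\}$. Then $\mathbb E[f(x_{2K})-f^*]\le\epsilon$, and the number of gradient evaluations is at most*
$$N+O\big(C_1^3\kappa\sqrt N+C_1^2\kappa\log_+(2\eta\Delta/\sigma^2)\big).$$

*Proof.* We have $R\le\sigma^2$ and $w\ge N'\ge N$. The right side of (3.3) is therefore at most
$$\frac{\sigma^2}{2\eta N'}\big(1+88C_1^2\min\{1,\kappa/\sqrt N\}\big)=\epsilon.$$
For the cost, $\sqrt w\le\sqrt{N'}+1/k_0$ gives $w\le N'+\sqrt{N'}$, and $N'\le89C_1^2N$. □

**Remark 1.** The proof uses Assumption 1 only in the mean-square form $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$. It requires neither a unique minimizer nor a Hessian. For given $T$ and $K$, the algorithm does not use $\sigma$.

## 4. Lower bounds

### 4.1. Oracle model and statement

Let $\xi_1,\xi_2,\dots$ be independent samples. A *call* specifies a point $x$ and an index $i$, new or previously used. It returns $\nabla f(x,\xi_i)$, together with the differences $f(x,\xi_i)-f(x',\xi_i)$ for the points $x'$ at which $\xi_i$ was called before. These differences supply the term $H_k$ in Algorithm 1.

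Algorithms may be adaptive and randomized, may know $L,\eta,\sigma,\Delta$, and may output any point $\hat x$. A problem of any finite dimension is *admissible* if it satisfies Assumptions 1–3 and $f(0)-f^*\le\Delta$. We define $Q(\epsilon)$ as the least $n$ such that some algorithm making at most $n$ calls achieves $\mathbb E[f(\hat x)-f^*]\le\epsilon$ on every admissible problem.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0\in\mathbb N$ with the following property. Let $\kappa\ge2$, $\Delta\ge\sigma^2/\eta>0$ and $n\ge\max\{\kappa,n_0\}$. For every algorithm making at most $n$ calls, some admissible problem has*
$$\mathbb E[f(\hat x)-f^*]\ge\frac{\sigma^2}{2\eta n}\Big(1+\frac{c\kappa}{\sqrt n}\Big)^2.\tag{4.1}$$

We use two constructions. Each bounds the risk averaged over a random problem, so we may fix the private randomness of the algorithm and assume that it makes exactly $n$ calls. Auxiliary notation is local to each subsection.

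### 4.2. The second-order term

We add to a quadratic a small multiple of a smoothed absolute value. This raises the penalty for missing the minimizer, but it also makes gradients more informative. We will show that the first effect has coefficient at least $3/4$ and the second at most $2/3$, up to small errors. A bounded oscillating noise prevents repeated calls from exposing the perturbation.

The information argument refines the integration by parts behind the van Trees inequality [17]. It uses the cosine prior familiar from second-order minimax estimation [18]. Put $\nu=1/100$.

**Lemma 2.** *There is a smooth, even, convex function $\psi$ with $\psi(0)=0$ such that $\omega(y):=\psi'(y)-\nu y$ is a trigonometric polynomial, $|\omega|\le1$, and $\psi(y)\ge|y|-\nu$.*

*Proof.* Let $\psi(0)=\psi'(0)=0$, and let $\psi''$ be the multiple of $\cos^{2l}(\pi y/200)$ with $\int_0^{100}\psi''=1$. Then $\psi''$ has period $200$ and mean $\nu$, so $\omega$ is an odd trigonometric polynomial of period $200$. On $[0,100]$, both $\psi'(y)$ and $\nu y$ lie in $[0,1]$. Hence $|\omega|\le1$.

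Since $\psi'\ge1$ on $[100,\infty)$, we have $\psi(y)\ge|y|-\int_0^{100}(1-\psi')$. As $l\to\infty$, $\psi'\to1$ on $(0,100]$. The integral is therefore at most $\nu$ for a suitable fixed $l$. □

By the addition formulas, there are absolute constants $m$ and $B\ge1$ and smooth functions $B_i,\chi_i$ such that
$$\omega(x-\theta)=\frac1m\sum_{i=1}^mB_i(\theta)\chi_i(x),\qquad|\chi_i|,|\chi_i'|\le1,\qquad|B_i|,|B_i'|\le B.\tag{4.2}$$

**Lemma 3.** *There are absolute constants $c_1>0$ and $n_0$ such that, if $\kappa\ge2$, $\Delta\ge\sigma^2/\eta>0$ and $n\ge n_0$, every algorithm making $n$ calls has*
$$\mathbb E[f(\hat x)-f^*]\ge\frac{\sigma^2}{2\eta n}\Big(1+c_1\min\Big\{1,\frac\kappa{\sqrt n}\Big\}\Big)$$
*on some admissible one-dimensional problem.*

*Proof.* Replacing $f(x,\xi)$ by $\eta\ell^2f(x/\ell,\xi)$, with $\ell=\sigma/(\eta\sqrt n)$, reduces the claim to the case $\eta=1$, $L=\kappa$, $\sigma^2=n$. Let $c_0\le1/10$ be a small absolute constant, fixed at the end. The constants in $O(\cdot)$ below are absolute and do not depend on $c_0$.

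*Step 1: the problems.* Put
$$\beta=c_0\min\{\sqrt n,\kappa\},\qquad\delta=\frac\beta{8B\sqrt n},\qquad s^2=n-\beta^2,\qquad\mu=1+\nu\delta.$$
Note that $\beta^2/s^2=O(\delta^2)$. For $\theta\in\mathbb R$, let
$$f_\theta(x)=\tfrac12(x-\theta)^2+\delta\psi(x-\theta).$$
This function is $1$-strongly convex with minimum value zero, so Assumption 2 holds.

A sample is a triple $(Z,\iota,\varsigma)$. The index $\iota$ is uniform on $\{1,\dots,m\}$, the sign $\varsigma$ has law
$$\mathbb P(\varsigma=\pm1\mid\iota)=\tfrac12\big(1\pm\delta B_\iota(\theta)/\beta\big),$$
and $Z\sim\mathcal N(\mu\theta,s^2)$ is independent of both. Define the sample loss by $f(0,\xi)=f_\theta(0)$ and
$$f'(x,\xi)=\mu x-Z+\beta\varsigma\chi_\iota(x).$$
By (4.2), this gradient has mean $f_\theta'(x)$. Its variance is at most $s^2+\beta^2=n$, and its Lipschitz constant is at most $\mu+\beta\le\kappa$. Thus Assumptions 1 and 3 hold.

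Draw $\theta$ from the density $P^{-1}\cos^2(\pi\theta/(2P))$ on $[-P,P]$. Its Fisher information is $\pi^2/P^2$, and we choose $P$ to make this equal to $2\nu\delta$. Then $f_\theta(0)=O(1/\delta)=O(\sqrt n/c_0)$. Once $c_0$ is fixed, this is at most $n\le\Delta$ for all $n\ge n_0$. All the problems are then admissible.

*Step 2: the information in one call.* We strengthen the oracle by letting the second call to a sample reveal the whole triple. Further calls to that sample carry no information.

The score of the triple, meaning the $\theta$-derivative of its log-likelihood, is
$$\frac{\mu(Z-\mu\theta)}{s^2}+S,\qquad S=\frac{\varsigma\delta B_\iota'(\theta)/\beta}{1+\varsigma\delta B_\iota(\theta)/\beta}.\tag{4.3}$$
Here $\mathbb E_\theta S=0$ and $|S|\le1/(4\sqrt n)$.

A first call at $x$ is equivalent to observing $U=X-Z$, where $X=\beta\varsigma\chi_\iota(x)$. The score of $U$ is the conditional expectation of (4.3) given $U$. Its $L^2$ norm is therefore at most $\mu/s+\|\mathbb E_\theta[S\mid U]\|_2$.

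Let $\tilde X=X-\mathbb E_\theta X$, and let $\varphi$ be the $\mathcal N(0,s^2)$ density. By Jensen's inequality, the density of $U-\mathbb E_\theta U$ satisfies
$$\mathbb E_\theta\varphi(u-\tilde X)\ge\varphi(u)e^{-\beta^2/(2s^2)}.$$
If $(S_1,\tilde X_1)$ is an independent copy of $(S,\tilde X)$, it follows that
$$\|\mathbb E_\theta[S\mid U]\|_2^2\le e^{\beta^2/(2s^2)}\int\frac{\big(\mathbb E_\theta[S\varphi(u-\tilde X)]\big)^2}{\varphi(u)}\,du=e^{\beta^2/(2s^2)}\,\mathbb E_\theta\big[SS_1e^{\tilde X\tilde X_1/s^2}\big].$$
We have $|\tilde X|\le2\beta$ and $\mathbb E_\theta[S\tilde X]=\partial_\theta\mathbb E_\theta X=-\delta\omega'(x-\theta)$. Since $|e^z-1-z|\le z^2$ for $|z|\le1$, the last expectation is at most
$$\frac{\delta^2\omega'(x-\theta)^2}{s^2}+\frac{\beta^4}{ns^4}.$$
Hence $\sqrt n\,\|\mathbb E_\theta[S\mid U]\|_2\le\delta|\omega'(x-\theta)|+O(\delta^2)$. Convexity of $\psi$ gives $\omega'\ge-\nu$, so $|\omega'|\le\omega'+2\nu$. Also $\sqrt n\,\mu/s=1+\nu\delta+O(\delta^2)$. The Fisher information of a first call is thus at most
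$$\frac1n\Big(1+2\delta\big(\omega'(x-\theta)+3\nu\big)+O(\delta^2)\Big).\tag{4.4}$$

The conditional information of a second call is the variance of (4.3) given the first observation $U$ of that sample. Since $Z=X-U$, it equals
$$\operatorname{Var}_\theta\Big(\frac{\mu X}{s^2}+S\,\Big|\,U\Big)\le\Big(\frac{\mu\beta}{s^2}+\frac1{4\sqrt n}\Big)^2\le\frac1n.$$
This holds for every value of $U$, so it is unaffected by the choice of which samples to revisit. As $\omega'+3\nu\ge0$, (4.4) bounds the conditional information of every call.

*Step 3: the total information.* Let $\Xi_t$ be the $\theta$-derivative of the logarithm of the joint density of $\theta$ and the first $t$ replies. Put $I_t=\mathbb E\Xi_t^2$. The increments of $\Xi_t$ are conditional scores and hence martingale differences. If $x_t$ is the point of call $t$, then
$$I_0=2\nu\delta,\qquad I_t-I_{t-1}\le\frac1n\Big(1+2\delta\big(\mathbb E\omega'(x_t-\theta)+3\nu\big)+O(\delta^2)\Big).\tag{4.5}$$
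In particular, $I_t\le t/n+O(\delta)$ for $t\le n$.

Let $z$ be a function of the first $t$ replies. Let $u$ be a $C^1$ function such that $u$ and $u'$ are bounded on the range of $z-\theta$. The prior vanishes at $\pm P$, so integration by parts in $\theta$ gives
$$\mathbb E\,u'(z-\theta)=\mathbb E[u(z-\theta)\,\Xi_t].\tag{4.6}$$
Apply this at time $t-1$ with $z=x_t$ and $u=\omega$. Since $|\omega|\le1$,
$$\mathbb E\omega'(x_t-\theta)\le\sqrt{I_{t-1}}\le\sqrt{(t-1)/n}+O(\sqrt\delta).$$
We substitute this in (4.5) and use $\frac1n\sum_{t=1}^n\sqrt{(t-1)/n}\le\frac23$. This gives
$$I_n\le1+2\delta\big(\tfrac23+4\nu\big)+O(\delta^{3/2}).\tag{4.7}$$

*Step 4: the risk.* Projecting $\hat x$ onto $[-P,P]$ cannot increase the loss, so we may assume that $y=\hat x-\theta$ is bounded. Let $v(y)=y/(1+|y|)$ and $u(y)=y+\delta v(y)$. Expanding $\mathbb E(\Xi_n-u(y))^2\ge0$ and using (4.6), we find
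$$I_n\ge2\mathbb Eu'(y)-\mathbb Eu(y)^2\ge2-\mathbb Ey^2+2\delta\,\mathbb E[v'(y)-yv(y)]-\delta^2.$$
With $\rho=1/(1+|y|)$, we have
$$|y|+v'(y)-yv(y)=1-\rho+\rho^2\ge\tfrac34.$$
Combining these two facts with $\psi(y)\ge|y|-\nu$ and (4.7) yields
$$2\,\mathbb Ef_\theta(\hat x)=\mathbb Ey^2+2\delta\,\mathbb E\psi(y)\ge1+2\delta\big(\tfrac34-\tfrac23-5\nu\big)-O(\delta^{3/2})=1+\frac\delta{15}-O(\delta^{3/2}).$$
For $c_0$ small enough, the right side is at least $1+\delta/20$. The lemma follows with $c_1=c_0/(160B)$. □

**Remark 2.** Evaluating some samples twice is necessary for the constant one. Suppose that an algorithm calls each sample only once. Take the same $f_\theta$, with $\delta$ a small absolute constant, and use additive $\mathcal N(0,n)$ gradient noise. Each call then has information $(1+\delta\psi''(x-\theta))^2/n$, which obeys (4.4). Steps 3 and 4 give risk at least $(1+\delta/20)\sigma^2/(2\eta n)$ for every $\kappa\ge2$ and all large $n$. This covers SGD with any step sizes and averaging, and CG directions computed from fresh mini-batch gradients alone. The hard problem depends on $n$, so there is no conflict with the fixed-problem asymptotics of [10].

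### 4.3. The ill-conditioned regime

The next construction is a chain of hidden directions. Encoding each direction in weakly biased signs, with a radial clipping map and smooth gates, is the dense weak hiding technique of Peng, Tang and Jia [9]. To control the variance, we switch the noise on only near the last opened link, following an idea of Arjevani et al. [19].

**Lemma 4.** *There are absolute constants $c_2>0$ and $C_3\ge1$ such that, if $\Delta\ge\sigma^2/\eta>0$ and $\kappa\le n\le\kappa^2/C_3^2$, every algorithm making $n$ calls has*
$$\mathbb E[f(\hat x)-f^*]\ge\frac{\sigma^2}{2\eta n}\cdot\frac{c_2\kappa^2}n$$
*on some admissible problem.*

*Proof. Step 1: the chain.* Fix a smooth nonincreasing $\Gamma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Fix a smooth $r$ with $r(t)=t$ on $[0,2]$, $0\le r'\le1$, and $r$ constant on $[3,\infty)$. On $\mathbb R^D$, put $\Pi(z)=r(\|z\|)z/\|z\|$ and $\Pi(0)=0$. Then $\|\Pi(z)\|\le\min\{3,\|z\|\}$, the Jacobian $\Pi'$ has norm at most one, and the second derivative is bounded independently of $D$.

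For an integer $1\le m\le n$, chosen below, let $M=6\sqrt m$ and $J=2\lceil n/m\rceil$. Draw $u_1,\dots,u_J$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. A sample is $\xi=(U_1,\dots,U_J)$. Given $u$, its coordinates are independent, and each equals $\pm M$ times the corresponding coordinate of $u$ with probability $(1\pm1/M)/2$. Thus $\mathbb E[U_j\mid u]=u_j$ and $\|U_j\|=M$.

For $x=(x_1,\dots,x_J)\in(\mathbb R^D)^J$, put $h_0=1$, $h_j=\Gamma(\|x_j-u_j\|^2)$ and $S_j=\sum_{i\ge j}h_i$. Define
$$\Psi(x)=\sum_{j=1}^J\Big[\tfrac12\|x_j\|^2-h_{j-1}\big(3+u_j^\top\Pi(x_j)\big)+\tfrac72\Big],\tag{4.8}$$
$$\Psi(x,\xi)=\Psi(x)-\sum_{j=1}^Jh_{j-1}R_j,\qquad R_j=\Gamma(S_j)\,(U_j-u_j)^\top\Pi(x_j).$$
The sample loss and its gradient are unbiased. Each bracket in (4.8) lies between $\frac12(\|x_j\|-1)^2$ and $\frac12\|x_j\|^2+\frac72$. Since $\Psi(u)=0$, we have $\min\Psi=0$ and $\Psi(0)\le7J/2$.

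*Step 2: the PL condition.* Because $\Gamma'\le0$, the block gradients have the form
$$\nabla_j\Psi=x_j-h_{j-1}\Pi'(x_j)^\top u_j+\vartheta_j(x)(x_j-u_j),$$
where $\vartheta_j\ge0$, and $\vartheta_j=0$ unless $\frac14<\|x_j-u_j\|<\frac12$. If $\|x_j\|\ge2$, then $\|\nabla_j\Psi\|\ge\|x_j\|/2\ge1$. Hence
$$\Psi\le\tfrac{11}2J+2\|\nabla\Psi\|^2.$$

If $\|x_j-u_j\|\le1/4$ for all $j$, then $\Psi=\frac12\|x-u\|^2=\frac12\|\nabla\Psi\|^2$. Otherwise, let $j$ be the first index with $\|x_j-u_j\|>1/4$, so that $h_{j-1}=1$. Either $\|x_j\|\ge2$, or $\nabla_j\Psi=(1+\vartheta_j)(x_j-u_j)$. In both cases $\|\nabla\Psi\|\ge1/4$. It follows that $\Psi\le90J\|\nabla\Psi\|^2$ everywhere.

*Step 3: smoothness and variance.* The Hessian of $\Psi$ is block tridiagonal with bounded blocks, so its norm is $O(1)$.

Each $h_i$ is nonnegative with bounded Hessian, which implies $\|\nabla h_i\|^2=O(h_i)$. The $h_i$ depend on different blocks, so $\|\nabla S_j\|^2=O(S_j)$ and $\|\nabla^2S_j\|=O(1)$. Consequently $R_j$ and its first two derivatives are $O(M)$, and they vanish wherever $S_j\ge1/4$.

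At a given point, the indices with $S_j<1/4$ form a final segment of $\{1,\dots,J\}$, over which $\sum h_{j-1}\le2$. For a unit vector $v$ and sums over this segment, the Cauchy–Schwarz inequality gives $\sum|\partial_vh_{j-1}|=O(1)$. The block structure gives $\sum|\partial_v^2h_{j-1}|=O(1)$. By the product rule, the gradient and Hessian of $\sum_jh_{j-1}R_j$ have norm $O(M)$.

There is therefore an absolute constant $C_2\ge180$ such that $\nabla\Psi(\cdot,\xi)$ is $C_2M$-Lipschitz, $\|\nabla\Psi(x,\xi)-\nabla\Psi(x)\|\le C_2M$, and $\Psi$ has PL constant $1/(C_2J)$.

*Step 4: one direction cannot be found from $m$ samples.* Let $z$ be computed from $m$ independent copies of $U_i$ and from variables independent of $u_i$ and these copies. We claim that
$$\mathbb P(\|z-u_i\|\le1/2)\le e^{-D/32}.\tag{4.9}$$
For one coordinate, the two possible laws of the observations have Kullback–Leibler divergence
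$$\frac mM\log\frac{M+1}{M-1}\le\frac{4m}{M^2}=\frac19.$$
By Pinsker's inequality, the Bayes rule guesses the sign of that coordinate wrongly with probability at least $3/8$. Its errors are independent across coordinates. The posterior is a product measure, so the number of errors of any other rule stochastically dominates that of the Bayes rule. If $\|z-u_i\|\le1/2$, the signs of $z$ make at most $D/4$ errors. Hoeffding's inequality now gives (4.9).

*Step 5: the chain cannot be completed.* Split the calls into $J/2$ consecutive epochs of at most $m$ calls. Consider a simulated run in which the calls of epoch $j$ are answered with values and gradients of $\Psi(\cdot,\xi)$ after replacing $h_j,\dots,h_J$ by zero. In this function $u_j$ cancels. It depends only on $U_j$ and on $(u_i,U_i)_{i<j}$.

Up to the end of epoch $i$, and throughout the run if $i>J/2$, the simulation therefore sees block $i$ only through at most $m$ vectors $U_i$ from distinct samples. Each index is selected before its vector is seen, so these vectors are independent copies given $u_i$. Thus (4.9) applies to block $i$ of every query in an epoch $j\le i$. It also applies to block $i$ of the output for every $i\ge J/2$.

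Choose $D$ so that $(n+1)Je^{-D/32}\le1/3$. With probability at least $2/3$, all these blocks are at distance greater than $1/2$ from the corresponding $u_i$. On this event the suppressed gates vanish near every query, so by induction the real and simulated runs coincide. The last $J/2$ brackets in (4.8) are then at least $7/2$ at the output. Hence
$$\mathbb E\Psi(\hat x)\ge\tfrac23\cdot\tfrac74J\ge J.$$

*Step 6: scaling.* Put $C_3=24C_2^2$ and $m=\lceil(C_3n/\kappa)^2\rceil$. The assumed range of $n$ gives $m\le n$ and $m\le2(C_3n/\kappa)^2$. Also $MJ\le24n/\sqrt m\le\kappa/C_2^2$. Define
$$f(x,\xi)=\Lambda\,\Psi(Lx/\sigma,\xi),\qquad\Lambda=\frac{\sigma^2}{C_2ML}.$$
Its sample gradients are $L$-Lipschitz, and its gradient noise has norm at most $\sigma$. Its PL constant is $L/(C_2^2MJ)\ge\eta$, and its initial gap is at most $\frac72\Lambda J\le\sigma^2/\eta$. The problem is therefore admissible. The average risk is at least
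$$\Lambda J\ge\frac{\sigma^2n}{3C_2Lm^{3/2}}\ge\frac1{9C_2C_3^3}\cdot\frac{\sigma^2\kappa^2}{\eta n^2}.\qquad\square$$

*Proof of Theorem 2.* Put $z=\kappa/\sqrt n$ and $z_0=\max\{C_3,2/\sqrt{c_2}\}$. If $z\ge z_0$, Lemma 4 applies, and $c_2z^2\ge(1+\sqrt{c_2}\,z/2)^2$. If $z\le z_0$, Lemma 3 gives a factor of at least $1+c_1z/z_0$. This is at least $(1+cz)^2$ whenever $2c+c^2z_0\le c_1/z_0$. A small absolute $c$ satisfies both requirements. □

### 4.4. The minimax complexity

**Theorem 3.** *There are absolute constants $c,C,N_0>0$ such that, whenever $\kappa\ge2$, $\Delta\ge\sigma^2/\eta$ and $N=\sigma^2/(2\eta\epsilon)\ge N_0$,*
$$N+c\,\kappa\sqrt N\le Q(\epsilon)\le N+C\kappa\sqrt N+C\kappa\log\frac{2\eta\Delta}{\sigma^2}.$$
*In particular, $Q(\epsilon)=N+\Theta(\kappa\sqrt N)$ whenever $\log(2\eta\Delta/\sigma^2)\le\sqrt N$, and Algorithm 1 attains this complexity.*

*Proof.* The upper bound is Corollary 1 with $\gamma_1=1/2$.

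For the lower bound, apply Theorem 2 with $n=\max\{Q(\epsilon),\lceil\kappa\rceil,n_0\}$. It gives $\sqrt n\ge\sqrt N(1+c\kappa/\sqrt n)$. Hence $n\ge N$, and
$$n\ge\sqrt{Nn}+c\kappa\sqrt N\ge N+c\kappa\sqrt N.$$
If $N\ge N_0:=\max\{n_0,4/c^2\}$, the right side exceeds both $\lceil\kappa\rceil$ and $n_0$. Therefore $n=Q(\epsilon)$. □

**Remark 3.** By Remark 1, Theorem 3 also holds under mean-square smoothness. It holds for gradient-only oracles as well, since Algorithm 1 may use $Y_k=g_k-g_{k-1}$. For such oracles, [2, Theorem 3.1] with $\sigma=0$ shows that $\Omega(\kappa\log(\Delta/\epsilon))$ calls are necessary once $\kappa$ and $\Delta/\epsilon$ exceed absolute constants. The logarithmic term in the upper bound therefore cannot be dropped.

## 5. Conclusions

Under the assumptions used to analyze TSTCG, the number of stochastic gradients needed for accuracy $\epsilon$ is
$$\frac{\sigma^2}{2\eta\epsilon}+\Theta\Big(\frac{L\sigma}{\eta^{3/2}\sqrt\epsilon}\Big)$$
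in the range of Theorem 3. A three-term CG method with a recursive estimator and no line search attains this bound. To first order, a nonconvex PL problem thus costs as much as estimating the minimizer of a one-dimensional quadratic. The condition number enters through the second term, which is negligible exactly when $N\gg\kappa^2$.

These are worst-case guarantees. They show that the three-term correction is compatible with optimal complexity, but they do not separate it from the plain direction $-g_k$, to which the proof also applies. Open questions include the exact coefficient of $\kappa\sqrt N$, the second-order term when the initial gap is exponentially large, and whether the constant one can be attained without knowing $\eta$.

## References

1. H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, in *ECML PKDD*, 2016.
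2. W. Ou, X. Wang, Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives, preprint, arXiv:2609.03990.
3. L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, SARAH: A novel method for machine learning problems using stochastic recursive gradient, in *International Conference on Machine Learning*, (2017), 2613–2621.
4. A. Cutkosky, F. Orabona, Momentum-based variance reduction in non-convex SGD, *Adv. Neural Inf. Process. Syst.*, **32** (2019).
5. Q. Tran-Dinh, N. H. Pham, D. T. Phan, L. M. Nguyen, A hybrid stochastic optimization framework for composite nonconvex optimization, *Math. Program.*, **191** (2022), 1005–1071.
6. Z. Li, H. Bao, X. Zhang, P. Richtárik, PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization, in *International Conference on Machine Learning*, 2021.
7. Z. Li, J. Li, Simple and optimal stochastic gradient methods for nonsmooth nonconvex optimization, *J. Mach. Learn. Res.*, **23** (2022). arXiv:2208.10025.
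8. I. Fatkhullin, J. Etesami, N. He, N. Kiyavash, Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality, *Adv. Neural Inf. Process. Syst.*, **35** (2022). arXiv:2210.01748.
9. Y. Peng, Z. Tang, W. Jia, Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, preprint, arXiv:2609.00045.
10. B. T. Polyak, A. B. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.*, **30** (1992), 838–855.
11. R. Frostig, R. Ge, S. M. Kakade, A. Sidford, Competing with the empirical risk minimizer in a single pass, in *Conference on Learning Theory*, 2015. arXiv:1412.6606.
12. C. J. Li, W. Mou, M. J. Wainwright, M. I. Jordan, ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm, in *Conference on Learning Theory*, 2022. arXiv:2008.12690.
13. X. B. Jin, X. Y. Zhang, K. Huang, G. G. Geng, Stochastic conjugate gradient algorithm with variance reduction, *IEEE Trans. Neural Netw. Learn. Syst.*, **30** (2019), 1360–1369.
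14. C. Kou, H. Yang, A mini-batch stochastic conjugate gradient algorithm with variance reduction, *J. Global Optim.*, **87** (2023), 1009–1025.
15. L. Zhang, W. Zhou, D. Li, Some descent three-term conjugate gradient methods and their global convergence, *Optim. Methods Softw.*, **22** (2007), 697–711.
16. J. Liu, G. Yuan, J. Tang, Stochastic three-term conjugate gradient: a tensor correction algorithmic framework for nonconvex optimization in machine learning, *Electron. Res. Arch.*, **34** (2026), 7201–7221. https://doi.org/10.3934/era.2026311
17. R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1** (1995), 59–79.
18. P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, *Ann. Statist.*, **9** (1981), 1301–1309.
19. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, *Math. Program.*, **199** (2023), 165–214.
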